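# ε-Entropy of Max-Norm Lipschitz and Smooth Functions, Uniformly in the Number of Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the ε-entropy $\mathcal H_\varepsilon$ of the classical smoothness classes on $[0,1]^n$ depends on $n$ and $\varepsilon$ jointly. Smoothness is measured in the max norm and error in $L^q$. For bounded 1-Lipschitz functions, all $n$, all $1\le q\le\infty$ and all $\varepsilon$ below an absolute constant, $\mathcal H_\varepsilon$ lies between two expressions of the form

$$c\left(1+\frac{c\,\min(q,n)}{n\varepsilon}\right)^{n}\log(n+1)$$

with absolute constants $c$. This is also the ε-entropy of feedforward networks of unlimited size with nonexpansive nodes and bounded output. For integer smoothness $s\ge1$, $1\le q\le2$ and $\varepsilon\le\varepsilon_0(s)$ we prove

$$\log\mathcal H_\varepsilon\asymp\min(n,\kappa)\log\left(2+\frac\kappa n\right)+\log\log(n+2),\qquad \kappa=\varepsilon^{-2/(s+1)},$$

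with constants depending only on $s$. The upper bounds count bits, not nodes.

## 1 INTRODUCTION

Our subject is the number of bits that a network, or any other device, needs in order to represent a function of many inputs. Williamson [18] built threshold networks from the level sets of a Lipschitz function and judged their bit count against the ε-entropy, absorbing the dependence on $n$ into an unspecified constant. He attributed the exponential cost to the class itself, and asked what networks can gain from smoothness and what their own ε-entropy is.

The classical entropy estimates fix $n$ and let $\varepsilon\to0$. They say little about many inputs and moderate accuracy, which is where networks are used. We give two-sided estimates that hold for all $n$ at once. Table 1 places them among earlier results.

**Table 1: Entropy of max-norm smoothness classes.**

| Setting | Size of $\mathcal H_\varepsilon$ | Source |
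|---|---|---|
| $n$ fixed, smoothness $s$ | $\varepsilon^{-n/s}$, up to factors depending on $n,s$ | [14, 17] |
| $\varepsilon$ fixed, Lipschitz, $L^1$ | $O(\log n)$ | follows from [2] |
| Lipschitz, $L^q$, $q\le n$ | $(1+\Theta(q/(n\varepsilon)))^n\,\Theta(\log(n+1))$ | Theorem 2 |
| integer $s$, $L^2$, $n\le\kappa$ | $(\Theta(n^{-(s+1)/(2s)}\varepsilon^{-1/s}))^n$ | Theorem 3 |
| integer $s$, $L^2$, $n\ge\kappa$ | $2^{\Theta(\kappa)}$, up to a factor $\log^s(n+1)$ | Theorem 3 |

In mean square, therefore, the exponential growth in $n$ stops near $n=\varepsilon^{-2/(s+1)}$. The classical formula would suggest $\varepsilon^{-1/s}$. In fact each derivative after the first is worth only half as much as the first.

Let $\mathcal F_1^n$ be the set of $f:[0,1]^n\to[-1,1]$ with $|f(x)-f(y)|\le\max_i|x_i-y_i|$. Such functions satisfy $|\nabla f|_1\le1$ almost everywhere. For integers $s\ge2$ put

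$$\mathcal F_s^n=\{f\in\mathcal F_1^n\cap C^1:\ \partial_\sigma f\in\mathcal F_{s-1}^n\text{ for all }\sigma\in[-1,1]^n\},\qquad\partial_\sigma=\sigma\cdot\nabla .$$

For fixed $n$ this is equivalent, up to scaling, to bounding each partial derivative. For growing $n$ the normalization matters, and our results concern this one. Errors are measured in $L^q$ of Lebesgue measure.

## 2 EARLIER ENTROPY ESTIMATES

Logarithms are to base 2. The ε-entropy $\mathcal H_\varepsilon(\mathcal F,L^q)$ is the logarithm of the least number of closed ε-balls that cover $\mathcal F$. Kolmogorov and Tihomirov [14] and Vitushkin [17] found its order in the uniform metric for fixed $n$.

Austin [2], extending Friedgut's junta theorem [9], showed that each member of $\mathcal F_1^n$ is close in mean to a function of boundedly many variables. Covering those functions by a grid costs exponentially many bits in the number of variables retained. Bizeul and Klartag [3] treat Euclidean Lipschitz functions, a much larger class.

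On the discrete cube, Kelman, Kindler, Lifshitz, Minzer and Safra [13] approximate a Boolean function of total influence $K$, to fixed accuracy, by $2^{O(K\log K)}$ characters. A conjecture of Friedgut and Kalai [10] would remove the $\log K$. For bounded polynomials of low degree see [8, 12]. We need an exponent without the logarithm, together with rapid decay of the error. Section 3 obtains both for general codes, without settling the conjecture.

We use the following standard facts.

- **Hypercontractivity** [16]. On $\{\pm1\}^m$, $\sum_S3^{-|S|}\hat g(S)^2\le\|g\|_{4/3}^2$.
- **Sampling** [4]. For $L$ functions with values in $[-1,1]$ and $N$ independent sample points, the largest error of an empirical mean has expectation at most $\sqrt{2\ln(2L)/N}$.
- **Gaussian suprema** [4]. If $Y$ is an almost surely finite supremum of jointly Gaussian variables of variance at most $v$, then $\Pr[\pm(Y-\mathbb EY)\ge u]\le e^{-u^2/(2v)}$. We also use Dudley's entropy bound for $\mathbb EY$.
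- **Smoothness of $L^q$.** For $2\le q<\infty$ and $u\ne0$,

$$\|u+v\|_q^2\le\|u\|_q^2+2\|u\|_q^{2-q}\int|u|^{q-1}\operatorname{sgn}(u)\,v+(q-1)\|v\|_q^2. \tag{1}$$

The positive constants $c,C$ may change from line to line. They depend at most on $s$ and on an auxiliary integer $p\ge1$.

## 3 A CODE BASED ON ROWS AND COLUMNS

Give $\Omega_m=\{\pm1\}^m$ the uniform measure. For $v=\sum_S\hat v(S)\chi_S$, let $\Pi_dv$ be the sum of the terms with $|S|\le d$. Let $N_d$ be the noise operator, an averaging operator that multiplies $\hat v(S)$ by $e^{-|S|/d}$. Put

$$D_iv(z)=\tfrac12\big(v(z)-v(z^{\oplus i})\big),\qquad I(v)=\sum_i\|D_iv\|_1,$$

where $z^{\oplus i}$ is $z$ with coordinate $i$ flipped.

**Theorem 1** *For all integers $p,m,k\ge1$ and real $\lambda\ge1$, the set*

$$\{\Pi_kv:\ v:\Omega_m\to[-1,1],\ I(v)\le k\}$$

*has $L^2$ entropy at radius $\lambda^{-p}$ at most $2^{C\lambda k}\log(m+2)$, where $C$ depends only on $p$.*

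The proof halves the variables repeatedly and shows that the logarithm of the code length is nearly subadditive. Random partitions of the variables are used in [5, 13]. Sampling rows and columns is an idea from communication complexity [15].

Let $F:\Omega_m\to[-1,1]$ be a random function on a finite probability space. In this section $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $I(F)$ include the average over $F$.

A *codebook of level $t$* is a set of at most $(m+2)^{2^t}$ functions $\Omega_m\to[-1,1]$, each depending on at most $2^t$ coordinates. For $t=0,1,\dots$, let $e_t(F)$ be the least mean squared distance from $F$ to such a codebook. These numbers are at most 1 and decrease to 0. Hence there is a nonnegative integer random variable $T(F)$ with

$$\Pr[T(F)>t]=e_t(F).$$

A *message of size $L$* is a pair $(W,U)$. Here $W$ is a function of $F$ with at most $(m+2)^L$ values, and $U$ is a set of at most $L$ coordinates determined by $W$. The σ-field of the message is generated by $W$ and the input coordinates in $U$. Conditioning $F$ on a message of size $2^t$ gives a codebook of level $t$. Two messages are joined by pairing the $W$'s and uniting the $U$'s, and their sizes then add.

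Split the input as $(x,y)$. Call $F(x,\cdot)$ a row and $F(\cdot,y)$ a column.

**Lemma 1** *Let $P,Q$ be functions of $(x,y)$ determined by $F$. Suppose all rows of $P$ lie in a codebook $\mathcal A$ of level $a$, and all columns of $Q$ in a codebook $\mathcal B$ of level $b$. For $0<\eta<1$ there is a message of size $C\eta^{-2}2^{a+b}\log(m+2)$ such that*

$$\big|\langle P,Q\rangle-\langle\mathbb E[P|\mathcal G],\mathbb E[Q|\mathcal G]\rangle\big|\le\eta$$

*whenever $\mathcal G$ is the σ-field of its join with any other message.*

*Proof.* Let $\mathcal A^*$ consist of all averages of members of $\mathcal A$ over subsets of their coordinates. Then $|\mathcal A^*|\le(2m+4)^{2^a}$. For points $y_j$ and $x_i$ define

$$\alpha(F,x)=\max_{\phi\in\mathcal A^*}\big|\mathbb E_yQ(x,y)\phi(y)-\operatorname{avg}_jQ(x,y_j)\phi(y_j)\big|,$$

$$\beta(F,y)=\max_{\psi\in\mathcal B}\big|\mathbb E_xP(x,y)\psi(x)-\operatorname{avg}_iP(x_i,y)\psi(x_i)\big|.$$

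By the sampling bound we can fix $C\eta^{-2}2^a\log(m+2)$ points $y_j$ and $C\eta^{-2}2^b\log(m+2)$ points $x_i$, not depending on $F$, with $\mathbb E\alpha+\mathbb E\beta\le\eta/2$. The message consists of the codewords $Q(\cdot,y_j)$ and $P(x_i,\cdot)$ and the coordinates on which they depend. It has the stated size. Let $(W,U)$ be the join that defines $\mathcal G$.

Let $P'$ be the average of $P$ over the $y$-coordinates outside $U$. This averaging leaves the empirical means in $\beta$ unchanged. So for every $\psi\in\mathcal B$, the quantity $|\mathbb E_x(P-P')\psi|$ is at most $\beta$ plus the corresponding average of $\beta$. Taking $\psi=Q(\cdot,y)$ gives

$$|\langle P-P',Q\rangle|\le2\,\mathbb E\beta .$$

Next let $Q'=\mathbb E[Q\,|\,W,x_U,y]$. The empirical means in $\alpha$ are functions of $(W,x_U)$. So $|\mathbb E_y(Q-Q')\phi|\le\alpha+\mathbb E[\alpha|W,x_U]$ for every $\phi\in\mathcal A^*$. Taking $\phi=P'(x,\cdot)$ gives

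$$|\langle P',Q-Q'\rangle|\le2\,\mathbb E\alpha .$$

Finally, $\langle P',Q'\rangle=\langle P,\mathbb E[Q|\mathcal G]\rangle$. ∎

Let $F_1$ and $F_2$ be a uniformly random row and column of $F$.

**Lemma 2** *For every integer $R\ge2$,*

$$\|\min(T(F),R)\|_p\le\Big(2^{p-1}\big(\mathbb E\,T(F_1)^p+\mathbb E\,T(F_2)^p\big)\Big)^{1/p}+C\log\big(R\log(m+2)\big).$$

*Proof.* Code each row with an optimal codebook of level $a$, obtaining $P^a$ with $\|F-P^a\|^2=e_a(F_1)$. Define $Q^b$ from the columns in the same way.

Put $\eta=(2R)^{-p-1}$. For $0\le t<R$, join the messages of Lemma 1 for all $a+b\le t$, and let $E_t$ be the resulting conditional expectation. The join has size at most $2^{t+w}$ for an integer $w\le C\log(R\log(m+2))$. Let $E_R$ be the identity. The operators $\delta_t=E_t-E_{t-1}$, $1\le t\le R$, are mutually orthogonal projections.

If $a+b=t-1$, Lemma 1 gives $|\langle\delta_tP^a,\delta_tQ^b\rangle|\le2\eta$. The identity

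$$\|u-v\|^2+\|u-v'\|^2=\|u\|^2+\|u-v-v'\|^2-2\langle v,v'\rangle$$

then yields

$$\|\delta_tF\|^2\le\|\delta_t(F-P^a)\|^2+\|\delta_t(F-Q^b)\|^2+4\eta. \tag{2}$$

Put $\mu_a=2^{p-1}((a+1)^p-a^p)$. The sum

$$\sum_{a+b=t-1}\min(\mu_a,\mu_b)=2^{p-1}\big(\lceil t/2\rceil^p+\lfloor t/2\rfloor^p\big)$$

lies between $t^p$ and $2^{p-1}t^p$. Multiply (2) by $\min(\mu_a,\mu_b)$ and sum over $a$ and $t$. By orthogonality,

$$\sum_{t=1}^Rt^p\|\delta_tF\|^2\le\sum_a\mu_ae_a(F_1)+\sum_b\mu_be_b(F_2)+1=2^{p-1}\big(\mathbb E\,T(F_1)^p+\mathbb E\,T(F_2)^p\big)+1 .$$

The left side is $\mathbb E\,T'^p$, where $T'$ equals $t\in\{1,\dots,R\}$ with probability $\|\delta_tF\|^2$ and is otherwise 0. For $0\le t<R$ we have $\Pr[T'>t]=\|F-E_tF\|^2\ge e_{t+w}(F)$. So $T'+w$ stochastically dominates $\min(T(F),R)$, and the lemma follows. ∎

The next lemma is Friedgut's argument [9].

**Lemma 3** *Let $d\ge1$ be an integer. For each outcome of $F$, let $V$ contain the $\min(m,2^{7d})$ coordinates with largest $\|D_iF\|_1$, and let $F_V$ be the average of $F$ over the others. Then both $\|F-F_V\|^2$ and $e_{12d^2}(F)$ are at most*

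$$\|F-\Pi_dF\|^2+2^{-d}(I(F)+1).$$

*Proof.* Fix an outcome $v$. Hypercontractivity and $|D_iv|\le1$ give

$$\sum_{S\not\subset V,\ |S|\le d}\hat v(S)^2\le3^d\sum_{i\notin V}\|D_iv\|_1^{3/2}\le3^d\,2^{-7d/2}I(v)^{3/2}.$$

The left side is at most 1, so it is at most its own $2/3$ power, and hence at most $2^{-d}I(v)$. Therefore

$$\|F-F_V\|^2\le\|F-\Pi_dF_V\|^2\le\|F-\Pi_dF\|^2+2^{-d}I(F).$$

The polynomial $\Pi_dF_V$ has at most $2^{8d^2}$ coefficients. Rounding them to multiples of $2^{-5d^2}$ adds at most $2^{-d}$ to the squared error. Clipping to $[-1,1]$ and letting $V$ vary gives a codebook of level $12d^2$. ∎

*Proof of Theorem 1.* Put

$$\Phi_k(F)=1+\frac{I(F)}k+k^{-4p}\,\mathbb E\sum_S\binom{|S|}{4p}\hat F(S)^2 .$$

We claim that for $k=1,2,4,\dots$, all $m\ge0$ and all $F$,

$$\|T(F)\|_p\le A_k\,k\,\Phi_k(F)^{1/p},\qquad\text{where }\sup_kA_k\le C. \tag{3}$$

The bound in Lemma 3 is at most $C\Phi_1(F)d^{-4p}$. Thus $e_t(F)\le C\Phi_1(F)t^{-2p}$, and

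$$\mathbb E(T(F)-R)_+^p\le C\Phi_1(F)R^{-p}\qquad(R\ge1). \tag{4}$$

Taking $R=1$ proves the case $k=1$.

For $k\ge2$ take $R=k^4$ and $d=k^2$. Let $\tilde F$ be $F_V$ with its coordinates renumbered $1,\dots,|V|$. Then $\Phi_k(\tilde F)\le\Phi_k(F)$. Naming the original coordinates of a codeword raises the level by at most one, so

$$e_{t+1}(F)\le e_t(\tilde F)+C\Phi_1(F)k^{-8p}.$$

Sum this over $0\le t<R-1$ with weights $(t+1)^p-t^p$. Together with (4) and $\Phi_1\le k^{4p}\Phi_k$, this gives

$$\|T(F)\|_p\le\|\min(T(\tilde F),R)\|_p+C\Phi_k(F)^{1/p}.$$

Assign each coordinate of $\tilde F$ to $x$ or $y$ by a fair coin. For a row or a column, this multiplies the expected value of $I$ by $1/2$ and that of the binomial moment by $2^{-4p}$. Some split therefore satisfies

$$\Phi_{k/2}(\tilde F_1)+\Phi_{k/2}(\tilde F_2)\le2\Phi_k(F).$$

Apply Lemma 2 to $\tilde F$, which has at most $2^{7k^2}$ coordinates, and use (3) for $k/2$. We may then take $A_k=A_{k/2}+C(\log k)/k$. These increments are summable over powers of two, which proves (3).

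For the theorem we may assume that $k$ is a power of two. Choose a maximal family $v_1,\dots,v_L$ in the class whose projections $\Pi_kv_i$ are more than $\gamma=\lambda^{-p}$ apart. The functions $N_kv_i$ are then more than $\gamma/e$ apart. Let $F$ be uniform among them. Since $\binom j{4p}\le k^{4p}e^{j/k}$, we have $\Phi_k(F)\le3$, whatever the value of $p$.

Use (3) with $2p$ in place of $p$. By Markov's inequality, $e_t(F)\le\gamma^2/(8e^2)$ for $t=\lceil C\lambda k\rceil$. At least half of the $N_kv_i$ are then within $\gamma/(2e)$ of a codeword, and no two can share one. Hence $L\le2(m+2)^{2^t}$. ∎

## 4 A REPRESENTATION BY DIGITS AND LEVEL SETS

Identify a point of $[0,1]^n$ with its binary digits, written as signs. Characters become Walsh functions, and $\Pi_d$, $N_d$ and $I$ keep their meanings. Let $D_{ij}$ refer to digit $j$ of coordinate $i$.

**Lemma 4** *For Lipschitz $u$ and integers $d\ge1$,*

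$$I(u)\le\int|\nabla u|_1,\qquad\sum_{|S|\le d}|S|\,\hat u(S)^2\le\sum_i\|\Pi_{d+1}\partial_iu\|_2^2 .$$

*Proof.* Flipping digit $j$ exchanges two values $a$ and $a+2^{-j}$ of $x_i$. So $D_{ij}u=K_j\partial_iu$, where $K_jg=\pm\frac12\int_a^{a+2^{-j}}g$ acts on coordinate $i$. The absolute row and column integrals of its kernel are at most $2^{-j}$, so its norm on $L^1$ and on $L^2$ is at most $2^{-j}$. Summing over $i,j$ gives the first inequality.

In one variable, integration by parts shows that $K_j^*\chi_S=-\int_0^x\chi_S$ if $j\in S$, and $K_j^*\chi_S=0$ otherwise. With $l=\max S$,

$$\int_0^x\chi_S=\chi_{S\setminus\{l\}}\Big(2^{-l-1}-\sum_{h>l}2^{-h-1}\chi_{\{l,h\}}\Big).$$

So $K_j^*$ raises the degree by at most one. Hence $\|\Pi_dD_{ij}u\|_2\le2^{-j}\|\Pi_{d+1}\partial_iu\|_2$. Square and sum over $i,j$. ∎

Following [18], we now write a function as an average of its thresholded versions and code each one separately.

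**Lemma 5** *Let $\Lambda\ge1$, $B>0$ and $0<\gamma\le1$. The $\Lambda$-Lipschitz functions $u:[0,1]^n\to[-1,1]$ with $\int|\nabla u|_1\le B$ have $L^1$ entropy at radius $\gamma$ at most*

$$2^{C(1+B/\gamma)}\,\gamma^{-1}\log(2n\Lambda/\gamma),$$

*where $C$ is absolute.*

*Proof.* First consider functions $b:\Omega_m\to\{\pm1\}$ with $I(b)\le K$. Take a maximal family whose members pairwise disagree on more than a fraction $\delta\in(0,1]$ of the inputs. Choose an odd $r\in[1/\delta,3/\delta]$, and replace each member by the product of $r$ copies of itself on disjoint variables.

The products have pairwise inner products at most $e^{-2}$, so they are more than $1.3$ apart. They have influence at most $rK$. Since $I(b)=\sum|S|\hat b(S)^2$ for sign-valued functions, each product is within $1/4$ of its projection to degree $k=\lceil16rK\rceil$. The projections are thus more than $0.8$ apart. Theorem 1 with $p=1$ and $\lambda=4$ bounds the logarithm of the size of the family by

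$$2^{C(1+K/\delta)}\log(3m/\delta+2). \tag{5}$$

Now put $L=\lceil7/\gamma\rceil$. Average $u$ over dyadic cubes of side $2^{-J}$, where $J=\lceil\log(\Lambda L)\rceil$. The result $\bar u$ is a function on $\Omega_{nJ}$, is within $1/L$ of $u$, and has $I(\bar u)\le B$ by Lemma 4.

Let $b_\tau$ equal $1$ on $\{\bar u>\tau\}$ and $-1$ elsewhere. Then $\int_{-1}^1I(b_\tau)\,d\tau=2I(\bar u)$. So some shifted grid of $L$ thresholds with spacing $2/L$ gives functions $b_1,\dots,b_L$ with

$$\operatorname{avg}_jI(b_j)\le B,\qquad|\bar u-\operatorname{avg}_jb_j|\le2/L .$$

Record the integers $a_j=\max(1,\lceil I(b_j)/B\rceil)\le L$, whose average is at most 2. Code $b_j$ using (5) with $K=a_jB$ and $\delta=a_j/L$, so that $K/\delta=LB$. The average $L^1$ error of these codes is at most $4/L$. The total error is at most $7/L\le\gamma$, and the total length is as stated. ∎

## 5 NUMBER OF BITS NEEDED FOR LIPSCHITZ FUNCTIONS

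The first of our two main results covers every dimension and every $L^q$ metric.

**Theorem 2** *There are absolute constants $c,C>0$ such that, for all $n\ge1$, $1\le q\le\infty$ and $0<\varepsilon\le1/6400$, with $M=\min(q,n)/\varepsilon$,*

$$c\Big(1+\frac{cM}n\Big)^n\log(n+1)\le\mathcal H_\varepsilon(\mathcal F_1^n,L^q)\le\Big(1+\frac{CM}n\Big)^n\log(n+1).$$

We pass from $L^1$ to $L^q$ by greedy convex approximation, in the manner of [6].

**Lemma 6** *For $2\le q<\infty$ and $0<\varepsilon\le1$, the class $\mathcal F_1^n$ has an ε-cover in $L^q$, with centres in the class, whose size has logarithm at most $2^{Cq/\varepsilon}\log(n+1)$.*

*Proof.* Let $\psi(a)=|a|^q\operatorname{sgn}a$. For real $a,b$,

$$b\,|a|^{q-1}\operatorname{sgn}a\ge\tfrac12|a|^q-2|\psi(a)-\psi(b)|. \tag{6}$$

To check this, scale to $a=1$. The case $b\ge1/2$ is immediate. For $0\le b<1/2$ use $1-b^q\ge1/2$, and for $b<0$ use $|b|\le1+|b|^q$.

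We describe $f$ in rounds, keeping an approximation $g\in\mathcal F_1^n$ that starts at 0. Put $r=(f-g)/2$ and $\rho=\|r\|_q$. Stop if $\rho\le\varepsilon/2$. Otherwise send the integer $j$ with $2^{-j-1}<\rho^q\le2^{-j}$, and put $\bar\rho=2^{-j/q}$.

The function $\psi(r)$ is $q$-Lipschitz, and $\int|\nabla\psi(r)|_1\le q\bar\rho^{\,q-1}$. Describe it by Lemma 5 with $\gamma=\bar\rho^{\,q}/32$. Here $B/\gamma\le64q/\varepsilon$ and $1/\gamma\le32(2/\varepsilon)^q$. So the round costs at most $2^{Cq/\varepsilon}\log(n+1)$ bits.

By a fixed rule, the decoder picks an $f'\in\mathcal F_1^n$ that would produce the same transmission from the same $g$. Put $r'=(f'-g)/2$. Then $\|\psi(r)-\psi(r')\|_1\le\rho^q/8$ and $\|r'\|_q^2\le2\rho^2$. By (6),

$$\int r'|r|^{q-1}\operatorname{sgn}r\ge\rho^q/4 .$$

Replace $g$ by $g+(f'-g)/(8q)$, which stays in the class. The new residual is $r-r'/(8q)$. By (1), its squared norm is at most $(1-1/(32q))\rho^2$. So there are at most $Cq\log(2/\varepsilon)$ rounds. ∎

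*Proof of Theorem 2, upper bound.* Suppose first that $q\ge n$. Divide the domain into $\lceil2/\varepsilon\rceil^n$ equal cubes, and round $f$ at the lowest corner of each to a multiple of $\varepsilon$. Along a path through adjacent cubes, each value after the first has three possibilities. This gives uniform error $\varepsilon$ with $(C/\varepsilon)^n$ bits.

If $q<n$ and $M\le n$, apply Lemma 6 with exponent $\max(q,2)$. Concavity of the logarithm gives $2^{CM}\le(1+C'M/n)^n$.

If $q<n$ and $M>n$, use $\ell^n$ equal cubes, where $\ell=\lceil M/n\rceil$. On the cube with lowest corner $a$,

$$f(a+x/\ell)=f(a)+g(x)/\ell,\qquad g\in\mathcal F_1^n .$$

By Lemma 6, $2^{Cn}$ bits describe $g$ to within $q/(2n)\le\ell\varepsilon/2$. Round the corner values to multiples of $\varepsilon$. Adjacent ones differ by at most $n+1$ steps. The total length is at most $(C\ell)^n$.

*Lower bound.* Put $\bar q=\min(q,n)$. Take integers $j,\ell$ with $\bar q\le j\le n$ and $j\ell\le M/400$, and let $\theta=\bar q/(2j)$. Divide the first $j$ coordinates into $\ell^j$ equal cubes. On each cube take the max-norm distance to its boundary, truncated at $\theta/(2\ell)$. This bump attains its maximum on a fraction $(1-\theta)^j\ge2^{-\bar q}$ of the cube.

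Multiply each bump by a symbol from the alphabet

$$\{\pm\tfrac12\}\cup\{x_i-\tfrac12:\ i>j\}.$$

Every choice of symbols gives a member of $\mathcal F_1^n$. Distinct symbols are at least $1/3$ apart in $L^1$. Two choices that differ on at least one eighth of the cubes are therefore at $L^{\bar q}$ distance at least $\bar q/(192j\ell)>2\varepsilon$. The Gilbert–Varshamov bound gives

$$\mathcal H_\varepsilon\ge0.3\,\ell^{\,j}\log(n-j+2).$$

If $M\ge1600n$, take $j=n$ and $\ell=\lfloor M/(400n)\rfloor$. Then $\ell^n\ge2^n(1+M/(3200n))^n$. Otherwise take $\ell=2$ and $j=\lfloor M/3200\rfloor$. Then $\max(\bar q,M/6400)\le j<n/2$. Both choices give the stated bound. ∎

## 6 NUMBER OF BITS NEEDED FOR SMOOTH FUNCTIONS

**Theorem 3** *Let $s\ge1$ be an integer. There are $c,C,\varepsilon_0>0$, depending only on $s$, such that the following hold for $1\le q\le2$ and $0<\varepsilon\le\varepsilon_0$. Write $\kappa=\varepsilon^{-2/(s+1)}$ and $\mathcal H_\varepsilon=\mathcal H_\varepsilon(\mathcal F_s^n,L^q)$. If $n\le\kappa$, then*

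$$\big(c\,n^{-\frac{s+1}{2s}}\varepsilon^{-1/s}\big)^n\le\mathcal H_\varepsilon\le\big(C\,n^{-\frac{s+1}{2s}}\varepsilon^{-1/s}\big)^n. \tag{7}$$

*If $n\ge\kappa$, then*

$$\max(2^{c\kappa},\log n)\le\mathcal H_\varepsilon\le2^{C\kappa}\log^s(n+1). \tag{8}$$

*For all $n$, $\log\mathcal H_\varepsilon$ lies between $c$ and $C$ times*

$$\min(n,\kappa)\log(2+\kappa/n)+\log\log(n+2). \tag{9}$$

It suffices to prove the upper bounds in $L^2$ and the lower bounds in $L^1$.

The upper bounds use induction on $s$. Lemma 4 gains a factor $d^{-1/2}$ per derivative at degree $d$. This is useful only if the error is concentrated at high degrees, so we include that in the induction.

**Lemma 7** *For all integers $s,p,n,k\ge1$, the class $\mathcal F_s^n$ can be partitioned into cells, indexed by at most $2^{Ck}\log^s(n+1)$ bits, so that the difference $r$ of any two members of a cell satisfies*

$$\|\Pi_dr\|_2\le Ck^{-(s+1)/2}\min(1,d/k)^p\qquad\text{for all integers }d\ge1 .$$

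*Proof.* Let $s=1$. Lemma 6 with $q=2$ and $\varepsilon=1/k$ handles all $d\ge k$. We treat each $d<k$ separately and take the common refinement of the partitions.

Put $\lambda=k/d$ and $q=2+2\lambda$. By Lemma 6, $2^{Ck}\log(n+1)$ bits specify a $g\in\mathcal F_1^n$ with $\|f-g\|_q\le1/d$. Let $v$ be $d(f-g)/2$ clipped to $[-1,1]$. Then

$$\|f-g-2v/d\|_2^2\le\int_{|f-g|>2/d}|f-g|^2\le d^{-2}4^{-\lambda}.$$

The function $v$ is $d$-Lipschitz, so $I(v)\le d$. Averaging out all but $C\log k$ digits of each coordinate changes $v$ by at most $\lambda^{-p-1}$. Theorem 1 then specifies $\Pi_dv$ to within $2\lambda^{-p-1}$, using $2^{Ck}\log(n+1)$ bits. So $\Pi_df$ is known to within $Cd^{-1}\lambda^{-p-1}=Ck^{-1}(d/k)^p$.

Now let $s\ge2$ and put $\mu=k^{-s-2p-2}$. By sampling, there is a list of at most $C\mu^{-2}\log(n+1)$ sign vectors $\sigma$ with $|\operatorname{avg}_\sigma\sigma_i\sigma_j|\le\mu$ for $i\ne j$. Thus

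$$|\xi|_2^2\le\operatorname{avg}_\sigma(\sigma\cdot\xi)^2+\mu|\xi|_1^2\qquad(\xi\in\mathbb R^n). \tag{10}$$

For each listed $\sigma$, record the cell of $\partial_\sigma f$ in the partition for $(s-1,p+1)$. Also record the mean of $f$ to within $k^{-s-p}$. This uses the allowed number of bits.

Let $r$ be the difference of two functions with the same record. By induction,

$$\|N_d\partial_\sigma r\|_2^2\le\sum_{j\ge1}e^{-2(j-1)}\|\Pi_{jd}\partial_\sigma r\|_2^2\le Ck^{-s}\min(1,d/k)^{2p+2}.$$

Since $N_d$ is an averaging operator, $|N_d\nabla r|_1\le2$ pointwise. Apply (10) to this vector and integrate. With Lemma 4 and $\|\Pi_{d+1}u\|_2\le e^2\|N_du\|_2$, we obtain

$$\sum_{d/2<|S|\le d}\hat r(S)^2\le\frac Cd\,k^{-s}\min(1,d/k)^{2p+2}.$$

Summing over dyadic ranges of degrees and adding $\hat r(\emptyset)^2$ completes the induction. ∎

*Proof of Theorem 3, upper bounds.* Let $d\to\infty$ in Lemma 7, with $k=\lceil C\kappa\rceil$. This proves the upper bound in (8), for every $n$ and every $\varepsilon\le1$.

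For (7), divide the domain into $\ell^n$ equal cubes, with $\ell$ a power of two. We claim that $(C\ell)^n$ bits specify a polynomial $\pi$ of degree less than $s$ on each cube such that

$$x\mapsto\ell^s(f-\pi)(a+x/\ell)\quad\text{belongs to }2\mathcal F_s^n,$$

where $a$ is the lowest corner of the cube. For $\ell=1$ take $\pi=0$.

To pass from $\ell$ to $2\ell$, rescale the current remainder on each subcube and subtract its Taylor polynomial of degree $s-1$ at the origin. What is left belongs to $\mathcal F_s^n$. There are at most $(n+1)^s$ Taylor coefficients, each of size at most $C$. Rounding them to multiples of $c(n+1)^{-s}$ changes the result by a member of $\mathcal F_s^n$. This costs at most $C^n$ bits per subcube, and summing over the scales proves the claim.

Choose $\ell\in[\omega,2\omega)$, where $\omega=n^{-(s+1)/(2s)}\varepsilon^{-1/s}\ge1$. By the bound already proved, $2^{Cn}$ bits describe each rescaled remainder to within $n^{-(s+1)/2}$. The total error is at most $\ell^{-s}n^{-(s+1)/2}\le\varepsilon$. ∎

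For the lower bounds we use a Gaussian field. Its derivatives are usually of the right size, but membership of $\mathcal F_s^n$ requires this everywhere. We cut out the exceptional regions using the multiscale clustering of Gács [11] and of Durand, Romashchenko and Shen [7]. Distances and unit vectors in the next lemma are Euclidean.

**Lemma 8** *Let $G$ be the smooth centred Gaussian field on $\mathbb R^n$ with covariance $e^{-|x-y|^2/2}$. There is a smooth random function $\tilde G$ with $\mathbb E|G(x)-\tilde G(x)|\le1/100$ for every $x$. Almost surely, all its derivatives of orders $0,\dots,s$ along unit vectors are bounded everywhere by $C\sqrt n$.*

*Proof.* Define

$$Z(a)=\max_{0\le i\le s}\ \sup_{|x-a|\le1,\ |\theta|=1}|\partial_\theta^iG(x)| .$$

Differentiating the covariance shows that derivatives of order at most $s+1$ along unit vectors, taken at $x$ and $y$, have covariance at most $Ce^{-|x-y|^2/4}$ in absolute value. So for each $i$ the canonical metric of the process is at most $C(|x-y|+|\theta-\theta'|)$. Its covering numbers at radius $\delta\le1$ are at most $(C/\delta)^{2n}$, and Dudley's bound gives $\mathbb EZ(a)\le C\sqrt n$.

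Fix a maximal 1-separated set $\mathcal N\subset\mathbb R^n$. The unit balls about its points cover $\mathbb R^n$, and a ball of radius $\rho\ge1$ contains at most $(3\rho)^n$ of its points. Put $\rho_j=10\cdot100^j$. For a large constant $A$ define

$$B_0=\{a\in\mathcal N:\ Z(a)>A\sqrt n\},$$

$$B_{j+1}=\{a\in B_j:\ \rho_j<|a-a'|\le10\rho_j\text{ for some }a'\in B_j\}.$$

A point $a\in B_j$ has a witness set $W_j(a)\subset B_0$, defined by $W_0(a)=\{a\}$ and $W_{j+1}(a)=W_j(a)\cup W_j(a')$. The set $W_j(a)$ lies within $\rho_j/9$ of $a$. Unit balls about points in different halves of $W_{j+1}(a)$ are therefore at least $\rho_j/2$ apart. In particular $|W_j(a)|=2^j$.

Let $L_j$ be the largest number of geometrically possible witness sets for one root. Then $L_{j+1}\le(30\rho_j)^nL_j^2$, so $L_j\le e^{Cn2^j}$.

For a fixed possible witness set $W$, the sum $\sum_{a\in W}Z(a)$ has mean at most $C2^j\sqrt n$. It is a supremum of Gaussian variables of variance at most

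$$C2^j\Big(1+\sum_{i\ge0}2^ie^{-\rho_i^2/16}\Big)\le C2^j .$$

Hence $\Pr[W\subset B_0]\le e^{-cA^2n2^j}$ when $A$ is large. A union bound gives, for large $A$,

$$\Pr[a\in B_j]\le e^{-An2^j}. \tag{11}$$

So almost surely every point of $B_0$ lies in some $B_j\setminus B_{j+1}$.

Two points of $B_j\setminus B_{j+1}$ are either within $\rho_j$ of each other or more than $10\rho_j$ apart. This set therefore splits into clusters, and we choose one representative from each. Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,4]$ and equals 1 on $[9,\infty)$. Let $\zeta_j(x)$ be the product of $\psi(|x-a|^2/\rho_j^2)$ over the representatives $a$.

Near any point at most one factor of $\zeta_j$ differs from 1. So its derivatives of order $1\le i\le s$ along unit vectors are at most $(C/\rho_j)^i$. By (11) and the Borel–Cantelli lemma, the product $\zeta=\prod_j\zeta_j$ is almost surely locally finite. By Leibniz's rule its derivatives of order $i$ are at most $(\sum_jC/\rho_j)^i\le C$.

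Put $\tilde G=\zeta G$. This vanishes on a neighbourhood of the unit ball about each point of $B_0$. On the remaining unit balls, the derivatives of $G$ up to order $s$ are at most $CA\sqrt n$, by polarization. This proves the derivative bound. Finally,

$$\Pr[\zeta(x)\ne1]\le\sum_{j\ge0}(9\rho_j)^ne^{-An2^j}\le10^{-4}$$

for large $A$, and the Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Theorem 3, lower bounds.* Let $\omega\ge6$ and $h=c_1n^{-(s+1)/2}\omega^{-s}$, where $c_1$ is a small constant. Vectors in $[-1,1]^n$ have Euclidean length at most $\sqrt n$. So by Lemma 8, the function $x\mapsto h\,\tilde G(\omega x)$ belongs to $\mathcal F_s^n$ almost surely.

Use normalized measure on $[0,\omega]^n$. With probability at least $0.9$ we have $\|G-\tilde G\|_1\le1/10$. For any fixed integrable $g$,

$$\|G-g\|_1=\sup_{|\phi|\le1}\langle G-g,\phi\rangle$$

has mean at least $\sqrt{2/\pi}$. Each variable in this supremum has variance at most $(\sqrt{2\pi}/\omega)^n$. Therefore

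$$\Pr\big[\|G-g\|_1\le1/5\big]\le\exp\big(-(\omega/3)^n/6\big).$$

A cover of $\mathcal F_s^n$ with radius $h/10$ thus has at least $0.9\exp((\omega/3)^n/6)$ members. It follows that $\mathcal H_{h/10}\ge(\omega/24)^n$.

Solving $h/10=\varepsilon$ for $\omega$ gives the lower bound in (7). If the solution is less than 6, the bound follows instead from $\mathcal H_\varepsilon\ge1$.

Choose $c_2>0$ small. For $n\le c_2\kappa$, (7) gives $\log\mathcal H_\varepsilon\ge\max(n,\,cn\log(2+\kappa/n))$. The entropy is nondecreasing in $n$, since the centres of a cover can be averaged over the extra variables. So $\mathcal H_\varepsilon\ge2^{\lfloor c_2\kappa\rfloor}$ for $n\ge c_2\kappa$. Also, the coordinate functions $x_i$ are $1/3$ apart in $L^1$, so $\mathcal H_\varepsilon\ge\log n$. These facts and the upper bounds give (8) and (9). ∎

## 7 CONSEQUENCES AND FURTHER WORK

Call a node *nonexpansive* if it computes the maximum or the minimum of its inputs, or computes $\phi(w\cdot z+b)$ with $|w|_1\le1$ and $\phi$ 1-Lipschitz. Networks of this kind are studied in [1].

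**Corollary 1** *The bounds of Theorem 2 hold for the class of all functions $[0,1]^n\to[-1,1]$ computed by feedforward networks of nonexpansive nodes, with depth and width unrestricted.*

*Proof.* The class is contained in $\mathcal F_1^n$. It is also uniformly dense there: as $a$ ranges over finer grids, the functions

$$\max\Big(-1,\ \max_a\min_{i,\pm}\big(f(a)\pm(x_i-a_i)\big)\Big)$$

converge uniformly to $f$. So the two classes have the same entropy. ∎

For this family, the corollary answers the request in [18] for a tight ε-entropy of feedforward networks. The lower bounds of Theorems 2 and 3 also apply to the number of bits in any network representation of $\mathcal F_s^n$.

The usual link between entropy and estimation [19, 20] gives sample sizes. Suppose that $f\in\mathcal F_s^n$ is observed at independent uniform points with standard Gaussian noise, and that we want $L^2$ error $\varepsilon$ with probability $2/3$. For small $\varepsilon$, Fano's inequality requires $c\mathcal H_{2\varepsilon}$ observations, and least squares over a cover succeeds with $C\varepsilon^{-2}\mathcal H_{\varepsilon/C}$. For $n\ge\kappa$, the logarithm of the optimal sample size is therefore of order $\varepsilon^{-2/(s+1)}+\log\log n$.

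Our decoders use conditional expectations and exhaustive search, and we have not shown that they are small networks. The main question left is whether threshold networks of fixed depth, such as those of [18], can reach mean error $\varepsilon$ on $\mathcal F_s^n$ with $2^{O(\kappa)}$ nodes. For $s\ge2$ we have not determined the exact dependence on $\log n$ in (8), or the entropy for $q>2$. Non-integer smoothness is also untreated.
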